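# Polynomial-Time and Trustworthy Linear Non-Gaussian Causal Discovery with Latent Variables and Cycles under Multiscale Causal Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The known polynomial-time algorithms for recovering causal graphs with latent variables restrict the graph, most often by requiring pure children. We show that for linear non-Gaussian models, in the limit of infinite data, these restrictions can be traded for an assumption on the causal strengths. Suppose the strengths are independent and their log-magnitudes have densities at most $1/R$. Then for every irreducible directed graph on $n$ variables, with any latent structure, any degrees and any cycles, our algorithm recovers the graph up to distributional equivalence with probability $1-O(n^6\log n)/R$. It performs $O(n^8)$ arithmetic operations on the mixing matrix, which it obtains from polynomially many population quantities when the noises have exponential moments. On the same models, methods that only test ranks of the mixing matrix need exponentially many tests in the worst case. A certified version of the algorithm never returns a wrong graph on a faithful irreducible model. Under the assumption on the strengths, it succeeds with the same probability on every identifiable acyclic graph. Our efficiency guarantee concerns strengths that differ by exponentially large factors, and it is not a finite-sample result.

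## 1 Introduction

Many of the quantities that drive a system are never recorded, and a causal model that omits them can get the remaining relations wrong. For linear non-Gaussian models (Shimizu et al., 2006), it is now understood what observational data reveal about such latent variables. Adams et al. (2021) characterized the directed acyclic graphs (DAGs) that are uniquely identifiable. Dai et al. (2026) characterized distributional equivalence for all directed graphs, including cyclic ones. Both works give algorithms, but we know of no polynomial bound on the running time of either.

Li & Liu (2025) obtained a cubic-time algorithm that permits triangles, edges between observed variables, and edges from observed to latent variables. It requires a DAG in which every latent variable has two pure children and three neighbors. They also introduced *trustworthiness*: when the structural assumption fails, the algorithm should raise an error. They left two problems open, namely relaxing the pure children assumption without losing efficiency, and allowing cycles.

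This paper addresses both problems at the price of an assumption on the causal strengths, which must be random and spread over many orders of magnitude. The graph only has to be irreducible, which means that it has no redundant latent variables. The idea is that dominance can do the work of purity. A pure child is useful because it depends on a single variable. When the strengths lie on different scales, every column of the mixing matrix depends *mainly* on a single member of a suitable basis.

Dominance alone does not make a greedy search correct. The columns are built from the same multiscale strengths, so a wrong column can imitate a right one far more closely than the gaps between the scales. With cycles, the columns even depend on the strengths being sought. Our algorithm reads the observed variables one at a time, keeps a wrong column as long as it is harmless, and exchanges it when a new variable exposes it. The analysis does not depend on how ill-conditioned the mixing matrix is.

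Our contributions, all in the limit of infinite data, are as follows.

- For multiscale random strengths, we recover every irreducible graph up to distributional equivalence in polynomial time, with high probability (Thm. 4). To our knowledge, this is the first polynomial-time guarantee that covers all such graphs, or even all identifiable DAGs.
- For all faithful strengths on an irreducible graph, a certified version returns the true graph or raises an error. For multiscale random strengths, it returns the true graph with high probability exactly when the conditions of Adams et al. hold (Thm. 5).
- Magnitudes are essential to these results: rank tests on the mixing matrix cannot achieve them (Prop. 1).

Related works are discussed in App. A, and all proofs are in App. B.

## 2 Preliminary

Let $\mathcal G$ be a directed graph without self-loops on $\mathbf V=\mathbf L\cup\mathbf O$, where $\mathbf L$ is latent and $\mathbf O$ is observed. Put $n=|\mathbf V|$ and $p=|\mathbf O|\ge1$. The variables follow

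$$X_w=\sum_{v\in\mathbf V}a_{wv}X_v+\epsilon_w, \tag{1}$$

where the *causal strength* $a_{wv}$ is nonzero iff $w$ belongs to the set $\mathrm{Ch}(v)$ of children of $v$. We assume $I-A$ is invertible. The *mixing matrix* $M\in\mathbb R^{p\times n}$ consists of the observed rows of $(I-A)^{-1}$.

We write $\mathrm{pr}(Y,Z)$ for the maximum number of vertex-disjoint directed paths from $Y$ to $Z$, allowing paths of length zero. A *bottleneck* from $Y$ to $Z$ is a vertex set meeting every path from $Y$ to $Z$. Two graphs are *distributionally equivalent* if they generate the same set of distributions on $\mathbf O$ as the strengths and the non-Gaussian noises vary.

**Assumption 1.** *(1) The noises are independent, non-constant and non-Gaussian, with moment generating functions finite near $0$. (2) $\mathcal G$ is irreducible: every nonempty set of latent variables has at least two children outside it. (3) The model is faithful: $\operatorname{rank}M_{Z,Y}=\mathrm{pr}(Y,Z)$ for all $Y\subset\mathbf V$ and $Z\subset\mathbf O$.*

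**Remark.** Part (2) is a normalization, since every graph is distributionally equivalent to an irreducible one (Dai et al., 2026, Props. 1 and 2).

Similarly to Li & Liu (2025), we augment the graph. Each $o\in\mathbf O$ gets a new child $o'$, called a *terminal*, with $a_{o'o}=1$. Let $\mathbf O'$ be the set of terminals, $\mathbf E=\mathbf V\cup\mathbf O'$, and $N=n+p\le 2n$. Let $\Phi=[M\mid I_p]$, with columns $\phi_j$ for $j\in\mathbf E$.

**Definition 1.** *(Family) The family $\mathrm{Fam}(v)$ of $v\in\mathbf V$ is $\{v\}\cup\mathrm{Ch}(v)$, together with $v'$ if $v$ is observed.*

From $(I-A)^{-1}(I-A)=I$ we get

$$\phi_v-\sum_{w\in\mathrm{Fam}(v)\setminus\{v\}}a_{wv}\phi_w=0. \tag{2}$$

Let $k_v\in\mathbb R^{\mathbf E}$ be the coefficient vector of Eq. (2). Its support is $\mathrm{Fam}(v)$. The restrictions of the $k_v$ to $\mathbf V$ are the columns of $I-A$, so the $k_v$ form a basis of $\ker\Phi$.

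For $J\subset\mathbf E$, let $\operatorname{rank}(J)$ be the rank of the columns in $J$, and let $\operatorname{null}(J)=|J|-\operatorname{rank}(J)$. The *closure* $\operatorname{cl}(J)$ is the set of columns in the span of $J$. A *flat* is a set equal to its closure, and a *circuit* is a minimal linearly dependent set. We write $F_v=\operatorname{cl}(\mathrm{Fam}(v))$.

**Definition 2.** *(Identifiable DAG; Adams et al., 2021) A DAG is identifiable if (1) $\mathrm{Ch}(u)\not\subset\mathrm{Ch}(v)\cup\{v\}$ for every latent $u$ and every $v\ne u$, and (2) for every $v$, $\mathrm{Ch}(v)$ is the unique smallest bottleneck from $\mathrm{Ch}(v)$ to $\mathbf O$.*

## 3 Efficient Causal Discovery

In this section we replace pure children by the following assumption.

**Assumption 2.** *(Spread $R$) The causal strengths are independent random variables, and each $\ln|a_{wv}|$ has a density bounded by $1/R$.*

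**Example.** Fix the signs arbitrarily and draw each log-magnitude uniformly from an interval of length $R$. The intervals may lie anywhere, so the strengths can be small enough to make a cyclic system stable.

**Remark.** Under Asmp. 2, invertibility and faithfulness hold almost surely. Log-uniform distributions are an established model for multiscale reaction networks (Gorban & Radulescu, 2008).

The next example shows where the difficulty lies.

**Example.** Let $m\ge2$ and $b\in\{0,1\}^m$. The DAG $\mathcal G_b$ has latent variables $L_0,\dots,L_m$ and observed variables $O_*$ and $O_{j,0},O_{j,1}$ for $1\le j\le m$. Each $L_j$ with $j\ge1$ points to $O_{j,0}$, $O_{j,1}$ and $O_*$. The variable $L_0$ points to every such $L_j$ and to every $O_{j,1-b_j}$. The vector $b$ solves the subset-sum equation

$$M_{O_*,L_0}=\sum_{j=1}^m M_{O_*,L_j}\,\frac{M_{O_{j,b_j},L_0}}{M_{O_{j,b_j},L_j}}.$$

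**Proposition 1.** *Every $\mathcal G_b$ is identifiable. Let $b$ be uniformly random and let the strengths be faithful. An algorithm that accesses $M$ only through the ranks of $q$ adaptively chosen submatrices finds $b$ with probability at most $(q+1)/2^m$.*

**Intuition.** A rank test only reports whether a guess solves the equation. Under Asmp. 2 with large $R$, the *size* of the discrepancy is governed by a single wrong bit, and correcting that bit shrinks it. Stage 2 extends this observation to all graphs.

### 3.1 Stage 1: Identifying Latent Variables

**§ High-level Overview.** We first find the number of variables and their columns, following the derivative method of Comon & Rajih (2006). Infinite data means that we can evaluate derivatives of $K(t)=\ln\mathbb E\,e^{t\cdot X_{\mathbf O}}$ in an open ball around $0$ on which $K$ is finite.

**Theorem 1.** *Under Asmp. 1, a randomized procedure almost surely finds $n$ and the columns of $M$, up to order and scale. It evaluates $O(n^3)$ derivatives of $K$ of order at most $n$, performs $O(n^4)$ arithmetic operations, and extracts the roots of one polynomial of degree $n$.*

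### 3.2 Stage 2: Locating Families

**§ High-level Overview.** We build a list $\mathbb F$ of $O(N^3)$ flats that should contain every $F_v$. Starting from three columns, we maintain a circuit of a submatrix of $\Phi$ and add one row at a time. If the new row breaks the circuit, we try to repair it by exchanging columns. If that fails, we add a column.

**Definition 3.** *(Frame) Let $Q$ be a set of at least two rows. A set $B$ of $|Q|+1$ columns is a $Q$-frame if $\ker\Phi_{Q,B}$ is spanned by one vector $c$, and $c$ has no zero entry.*

Given a frame and a column $j$, solve $\Phi_{Q,j}=\sum_{t\in B}g_tc_t\Phi_{Q,t}$. The solutions $g$ differ by constant vectors, and we choose one that has $0$ as a median of its entries. For a row $i\notin Q$, define

$$d=\sum_{t\in B}c_t\Phi_{it},\qquad \rho_j=\Phi_{ij}-\sum_{t\in B}g_tc_t\Phi_{it},\qquad \nu_j=\max_{t\in B}|g_t|. \tag{3}$$

We call $d$ the *defect*. The *score* of $j$ is $|\rho_j|/\nu_j$, where $0/0=0$ and a positive number divided by $0$ is $\infty$. If $\nu_j>0$, the *anchor* of $j$ is a column $t$ attaining the maximum in Eq. (3).

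**Definition 4.** *(Improving exchange) Let $j\notin B$ have anchor $t$, and suppose $B'=(B\setminus\{t\})\cup\{j\}$ is a $Q$-frame. Scale its null vector to agree with $c$ at one element of $B\setminus\{t\}$, and let $d'$ be its defect. Replacing $B$ by $B'$ is an improving exchange if $d\neq0$ and $|d'|\le|d|/2$.*

**Algorithm 1: Growing a seed**

*Input:* $\Phi$ and a set $B$ of three columns.

1. Let $Q$ be the first two pivot rows of $\Phi_B$, where a row is a *pivot* if it is not spanned by the rows above it. Let $J=\mathbf E$.
2. For each remaining row $i$, from top to bottom:
   - (a) While some $j\in J$ gives an improving exchange, perform it.
   - (b) If $d=0$, delete from $J$ every $j$ with $\rho_j\ne0$.
   - (c) Otherwise, add a column of $J$ with the highest score to $B$, and add $i$ to $Q$.
3. Return $\operatorname{cl}(J)$.

Ties are broken arbitrarily. A run is abandoned if the seed has rank below two, if $B$ is not a $Q$-frame when a row is reached, or if one row takes more than $N$ exchanges.

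**§ Forming the List.** The list $\mathbb F$ consists of the outputs for all seeds and the closures of all sets of at most two columns.

**Theorem 2.** *Stage 2 takes $O(N^8)$ arithmetic operations and comparisons. Under Asmp. 2, for each $v\in\mathbf V$,*

$$\Pr[F_v\notin\mathbb F]\le \frac{4pN^4\ln(100N)}{R}.$$

**Remark.** The bound uses only the randomness of the edges leaving $v$. It is uniform over all other strengths, so the required spread does not compound with the depth of the graph.

### 3.3 Stage 3: Inferring Causal Relations

**§ Counting Families.** In order of increasing size, compute for each $F\in\mathbb F$

$$\alpha(F)=\operatorname{null}(F)-\sum_{F'\in\mathbb F,\;F'\subsetneq F}\alpha(F'). \tag{4}$$

This is the recursion of Mason (1972), restricted to the list.

**§ Assembling the Graph.**

1. Create $\alpha(F)$ vertices carrying the flat $F$, for a total of $n$ vertices.
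2. For each $o\in\mathbf O$, take the smallest carried flat containing $o'$, and give the name $o$ to an unnamed vertex carrying it. The remaining vertices are latent.
3. For each vertex $v$, let $C_v$ consist of the columns of $M$ in its flat, together with $v'$ if $v$ is observed.
4. By bipartite matching, find a bijection $\pi$ from vertices to columns of $M$ with $\pi(v)\in C_v$.
5. Output the graph $\hat{\mathcal G}$ in which $v\to w$ iff $w\ne v$ and $\pi(w)\in C_v$.

If a step cannot be carried out, the algorithm raises an error.

**Theorem 3.** *Stage 3 takes $O(N^7)$ operations. Under Asmp. 1, if $\mathbb F$ contains every $F_v$, then no error is raised and $\hat{\mathcal G}$ is distributionally equivalent to $\mathcal G$.*

### 3.4 Summary

**Theorem 4.** *Let $\mathcal G$ be any irreducible directed graph, possibly cyclic. Suppose the noises satisfy Asmp. 1(1) and the strengths satisfy Asmp. 2. In the limit of infinite data, our algorithm returns a graph distributionally equivalent to $\mathcal G$ with probability at least*

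$$1-\frac{N^6\ln(100N)}{R}.$$

*It uses $O(n^3)$ derivative evaluations, one root extraction and $O(n^8)$ further operations. It needs to know neither $n$ nor $R$.*

**Remark.** Letting $R\to\infty$ shows that, for every such graph and every sign pattern, the strengths on which the algorithm fails have density zero in logarithmic coordinates.

## 4 Trustworthy Causal Discovery

If Asmp. 2 fails, the list may miss a flat and $\hat{\mathcal G}$ may be wrong. We now add a check that detects this. It does not presuppose that $\mathcal G$ is identifiable or acyclic.

**Definition 5.** *(Certified algorithm) Run stages 1 to 3. Return $\hat{\mathcal G}$ if it is acyclic and the sets $C_v$ are $n$ distinct circuits. Otherwise, raise an error.*

**Intuition.** A circuit whose span contains no further column of $M$ must be a true family. A family can therefore be verified without knowing how it was found.

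**Theorem 5.** *Suppose Asmp. 1 holds and the data are infinite. The certified algorithm has the cost stated in Thm. 4, and the following hold.*

*(1) Almost surely, it either raises an error or returns $\mathcal G$ itself, up to the names of the latent variables. In the second case, the circuits $C_v$ determine all strengths up to rescaling of the latent variables.*

*(2) If $\mathcal G$ is not an identifiable DAG, it almost surely raises an error.*

*(3) If $\mathcal G$ is an identifiable DAG and Asmp. 2 holds, it returns $\mathcal G$ with probability at least $1-N^6\ln(100N)/R$.*

**Remark.** Parts (1) and (2) hold for all faithful strengths. The only randomness in them is that of stage 1.

## 5 Conclusion

For multiscale random strengths and infinite data, every irreducible linear non-Gaussian causal graph can be recovered up to equivalence in polynomial time, with high probability. Under the same conditions, efficient and trustworthy discovery reaches the whole class of identifiable DAGs.

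**Limitations.** First, a polynomial spread in log-magnitude means exponentially large ratios between strengths. Our efficiency guarantee says nothing about strengths of comparable size, so it does not subsume that of Li & Liu (2025) on their class of graphs. Second, stage 1 uses derivatives of order $n$, and the later stages use exact zero tests. We give no sample complexity bound and do not propose the algorithm as a practical estimator. Third, only identifiable DAGs are certified. For other graphs, the guarantee is the probabilistic one of Thm. 4.

## A Related Works

Most methods that recover relations among latent variables rely on pure children (Silva et al., 2006; Xie et al., 2020; Jin et al., 2024; Li & Liu, 2025). Anandkumar et al. (2013) use graph expansion instead. Adams et al. (2021) and Dai et al. (2026) need neither, and work with ranks of the mixing matrix, which is the kind of access covered by Prop. 1. We use the equivalence criterion of Dai et al. in Thm. 3.

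Stage 3 rests on classical matroid theory. The columns of $\Phi$ represent a strict gammoid, whose dual is a transversal matroid (Mason, 1972; Ingleton & Piff, 1973). The flats $F_v$ form its maximal presentation (Brualdi & Dinolt, 1972). Fink & Olarte (2022) describe the presentations of transversal *valuated* matroids, which are the idealized form of our multiscale regime. The classical recursions range over a lattice of flats that can be exponentially large. Our main contribution is stage 2, which finds a sufficient list of polynomial size. Prop. 1 adapts a standard oracle argument (Jensen & Korte, 1982).

The benefit of widely scaled coefficients for sparse recovery was established by Wipf & Rao (2005). In their setting the dictionary is fixed, and the required scaling depends on it. That does not suffice here, because our dictionary becomes worse conditioned as the spread grows. Other guarantees take the subspace or the supports to be random (Spielman et al., 2012; Qu et al., 2014; Chandrasekaran et al., 2025), whereas our graph is arbitrary. Lem. 4 below uses the argument behind the isolation lemma of Mulmuley et al. (1987).

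## B Proof

### B.1 Important Lemmas

We use three known results.

- **Menger's theorem.** The smallest bottleneck from $Y$ to $Z$ has size $\mathrm{pr}(Y,Z)$.
- **Marcinkiewicz (1939).** A random variable whose cumulant generating function is a polynomial near $0$ is Gaussian or constant.
- **Dai et al. (2026, Lems. 2 and 3).** Faithfulness holds for Lebesgue-almost all strengths. Two irreducible graphs with the same observed set are distributionally equivalent iff some bijection $\pi$ of their vertices makes $\mathrm{pr}(Y,Z)$ in the first equal to $\mathrm{pr}(\pi(Y),Z)$ in the second, for all vertex sets $Y$ and all $Z\subset\mathbf O$.

**Lemma 1.** *(1) $\mathcal G$ is irreducible iff $\mathrm{pr}(\{u,v\},\mathbf O)=2$ for all $u\ne v$. Moreover, in a faithful model:*

*(2) $\operatorname{rank}(J)=\mathrm{pr}(J,\mathbf O')$ in the augmented graph, for all $J\subset\mathbf E$.*

*(3) A set $D$ of $p$ columns is a basis of $\mathbb R^p$ iff there is a bijection $\mathbf V\to\mathbf E\setminus D$ sending each $v$ into $\mathrm{Fam}(v)$.*

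*Proof.* (1) Suppose $\{u,v\}$ has a bottleneck $W$ to $\mathbf O$ with $|W|\le1$. The vertices reachable from $\{u,v\}$ by paths avoiding $W$ form a nonempty latent set with at most one child outside it. Conversely, given such a set, take $u$ in it. Let $v$ be its outside child, or any other vertex if there is none. Then $\mathrm{pr}(\{u,v\},\mathbf O)\le1$.

(2) Write $J=Y\cup Z'$ with $Y\subset\mathbf V$ and $Z\subset\mathbf O$. Both sides equal $|Z|+\mathrm{pr}(Y,\mathbf O\setminus Z)$.

(3) $D$ is a basis iff the $n\times n$ matrix of the $k_v$ restricted to $\mathbf E\setminus D$ is nonsingular. Its determinant is a signed sum over the stated bijections. A terminal $o'\notin D$ can only be matched to $o$, so different bijections give different monomials in the strengths. This proves the claim for generic strengths. By (2), all faithful strengths have the same bases. □

**Lemma 2.** *(After Mason, 1972) In a faithful model, for every flat $F$, the vectors $k_v$ with $\mathrm{Fam}(v)\subset F$ form a basis of the vectors in $\ker\Phi$ supported in $F$. In particular, there are $\operatorname{null}(F)$ of them. If $o'\in\operatorname{cl}(J)\setminus J$, then $\mathrm{Fam}(o)\subset\operatorname{cl}(J)$.*

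*Proof.* By Lem. 1(2), there is a bottleneck $W$ from $F$ to $\mathbf O'$ of size $\operatorname{rank}(F)$. Let $U$ be the set of vertices reachable from $F$ by paths avoiding $W$. Then $U$ contains no terminal, $F\subset U\cup W$, and $\mathrm{Fam}(u)\subset U\cup W$ for $u\in U$.

Since $W$ is also a bottleneck from $U\cup W$, we have $\operatorname{rank}(U\cup W)\le\operatorname{rank}(F)$. As $F$ is a flat, $F=U\cup W$, so $|U|=\operatorname{null}(F)$. This gives $\operatorname{null}(F)$ independent vectors $k_u$ in a space of that dimension.

For the last claim, some kernel vector supported in $\operatorname{cl}(J)$ is nonzero at $o'$, and $k_o$ is the only $k_v$ that is nonzero there. □

**Lemma 3.** *A DAG with faithful strengths is identifiable iff, for every $v$, $\mathrm{Fam}(v)$ is a circuit and $F_v\cap\mathbf V\subset\mathrm{Fam}(v)$.*

*Proof.* "Only if". By Def. 2(2), the columns in $\mathrm{Ch}(v)$ are independent. If $v$ is observed, they vanish in row $v$ by acyclicity, so they remain independent together with $v'$. Since $k_v$ has support $\mathrm{Fam}(v)$, this set is a circuit.

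Suppose $w\in(F_v\cap\mathbf V)\setminus\mathrm{Fam}(v)$. Then $\mathrm{Ch}(v)\cup\{v,w\}$ has a bottleneck $W$ to $\mathbf O$ of size at most $|\mathrm{Fam}(v)|-1$.

- If $v$ is latent, Def. 2(2) gives $W=\mathrm{Ch}(v)$.
- If $v$ is observed, then $v\in W$. No path from $\mathrm{Ch}(v)$ visits $v$, so $W\setminus\{v\}$ is a bottleneck from $\mathrm{Ch}(v)$ and hence equals $\mathrm{Ch}(v)$.

In both cases every path from $w$ to $\mathbf O$ meets $\mathrm{Ch}(v)\cup\{v\}$. Let $u$ be the topologically last vertex reachable from $w$ while avoiding that set. Then $u$ is latent, $u\ne v$, and $\mathrm{Ch}(u)\subset\mathrm{Ch}(v)\cup\{v\}$. This contradicts Def. 2(1).

"If". Suppose $u\ne v$ is latent and $\mathrm{Ch}(u)\subset\mathrm{Ch}(v)\cup\{v\}$. Then $u\in F_v$, so $u\in\mathrm{Fam}(v)$. The circuit $\mathrm{Fam}(v)$ would support the independent vectors $k_u$ and $k_v$, which is impossible.

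Next, let $W$ be a bottleneck from $\mathrm{Ch}(v)$ to $\mathbf O$ with $|W|\le|\mathrm{Ch}(v)|$. The set $W_0=W\setminus\{v\}$ is also a bottleneck, so

$$\operatorname{rank}(W_0\cup\mathrm{Ch}(v))\le|W_0|\le|\mathrm{Ch}(v)|=\operatorname{rank}(\mathrm{Ch}(v)).$$

Equality holds throughout. Thus $W=W_0\subset F_v$, and so $W=\mathrm{Ch}(v)$. □

### B.2 Proof of Proposition 1

For $j\ge1$, the leaf $O_{j,b_j}$ has $L_j$ as its only parent. Also $L_1$ and $L_2$ have $L_0$ as their only parent. This gives Def. 2(1).

Every bottleneck from $\mathrm{Ch}(v)$ contains the observed children of $v$, so Def. 2(2) needs checking only for $L_0$. A bottleneck from $\mathrm{Ch}(L_0)$ contains the $m$ observed children of $L_0$ and meets each path $L_j\to O_{j,b_j}$. If it has at most $2m$ vertices, it omits $O_*$ and therefore contains $L_1,\dots,L_m$. So $\mathcal G_b$ is identifiable.

The observed columns of $M$ are unit vectors, so each test amounts to asking for $\operatorname{rank}(J)$ for one $J\subset\mathbf V$. Let $D_b=\mathrm{Fam}(L_0)$, which has $p=2m+1$ elements. By Lem. 1(3), a $p$-set $D\subset\mathbf V$ is a basis iff the $m+1$ latent families can be matched into $\mathbf V\setminus D$. Consider Hall's condition.

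- For collections of families that exclude $L_0$, it does not depend on $b$.
- For $L_0$ together with $r\ge1$ others, it always holds, because their union misses only $m-r$ vertices.
- For $L_0$ alone, it says $D\ne D_b$.

So the bases are $\mathcal B\setminus\{D_b\}$, where $\mathcal B$ does not depend on $b$.

By Lem. 3, replacing any one element of $D_b$ by any other vertex gives a basis. If $J\ne D_b$, one of these bases meets $J$ in at least $|J\cap D_b|$ elements. Hence $\operatorname{rank}(J)=\max_{D\in\mathcal B}|J\cap D|$, which does not depend on $b$. A deterministic algorithm therefore has the same run for all but $q$ values of $b$, and it is right for at most $q+1$ values. Averaging covers randomized algorithms. □

### B.3 Proof of Theorem 1

We have $K(t)=\sum_v\kappa_v(\phi_v\cdot t)$, where the cumulant generating function $\kappa_v$ of $\epsilon_v$ is analytic and is not a polynomial. By Lem. 1(1), the columns of $M$ are nonzero and pairwise non-proportional.

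For each $q$, the functions $t\mapsto\kappa_v^{(q)}(\phi_v\cdot t)$ are linearly independent. To see this, take a vanishing combination and fix $v$. For each $u\ne v$, differentiate along a direction orthogonal to $\phi_u$ but not to $\phi_v$. Only a multiple of $\kappa_v^{(q+n-1)}(\phi_v\cdot t)$ remains, so the coefficient of $v$ is zero.

Draw Gaussian directions $\xi,\zeta$. The numbers $\theta_v=(\zeta\cdot\phi_v)/(\xi\cdot\phi_v)$ are almost surely distinct. For $q=1,2,\dots$, draw $t_0,\dots,t_q$ uniformly from the ball and form the square matrix with entries

$$\partial_\xi^{q-j}\partial_\zeta^{j}K(t_r)=\sum_v\kappa_v^{(q)}(\phi_v\cdot t_r)\,(\xi\cdot\phi_v)^q\,\theta_v^j,\qquad 0\le r,j\le q.$$

Linearly independent analytic functions, evaluated at sufficiently many independent random points, almost surely give independent vectors. So the matrix is nonsingular for $q<n$. For $q=n$, its kernel is spanned by the coefficient vector of $\prod_v(\theta-\theta_v)$. This yields $n$ and the $\theta_v$.

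Finally, for $0\le j<n$,

$$\nabla\partial_\xi^{n-1-j}\partial_\zeta^jK(t_0)=\sum_v\theta_v^j\Big[\kappa_v^{(n)}(\phi_v\cdot t_0)(\xi\cdot\phi_v)^{n-1}\Big]\phi_v.$$

The bracketed factors are almost surely nonzero, so solving this Vandermonde system gives every column up to scale. □

### B.4 Proof of Theorem 2

One Gaussian elimination, costing $O(N^3)$, gives the quantities in Eq. (3) for all columns. The null vector after an exchange is a combination of $c$ and the representation of the incoming column, so each exchange is then tested in $O(N)$ operations. There are $O(N^3)$ seeds, at most $N$ rows, and at most $N$ exchanges per row. The total is $O(N^8)$.

**Step 1: Lifting.** Fix $v$, put $S=\mathrm{Fam}(v)$, and condition on the strengths of all edges not leaving $v$. This fixes $\mathcal K=\operatorname{span}\{k_u:u\ne v\}$.

Rescaling rows or columns of $\Phi$ does not change the possible runs of Alg. 1. If $v$ is observed, draw an independent $\omega$ with $\ln\omega$ uniform on $[0,R]$. Divide column $v'$ by $\omega$ and multiply row $v$ by $\omega$. This preserves $\mathcal K$ and the identity block, and it changes the entry of $k_v$ at $v'$ to $-\omega$. We may therefore assume that

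$$\ker\Phi=\mathcal K\oplus\mathbb Rx,$$

where $x$ has support $S$, $x_v=1$, and the other entries $x_l$ with $l\in S$ are independent with spread $R$.

The restrictions of the $k_u$ to $\mathbf V$ are independent. Hence we can choose, depending only on $\mathcal K$, a matrix with rows $0,1,\dots,p$ and kernel $\mathcal K$ whose terminal columns are the unit vectors $e_1,\dots,e_p$. Denote its columns by $f_j$, and put $z=\sum_{l\in S}x_lf_l$. Then $z(0)\ne0$, since otherwise $x$ would agree on $\mathbf V$ with a vector of $\mathcal K$.

Let $Pf$ be $f-\frac{f(0)}{z(0)}z$ with row $0$ dropped. The matrix $(Pf_j)_j$ has the same kernel and identity block as $\Phi$, so

$$\phi_j=Pf_j .$$

The vectors $f_j$ do not depend on $x$. Since $z\in\operatorname{span}f_S$, we have $F_v=\{j:f_j\in\operatorname{span}f_S\}$.

If $\operatorname{rank}(S)\le2$, then $F_v\in\mathbb F$ by construction. Otherwise, let $0<i_1<i_2$ be the first three pivot rows of $f_S$. For $i\notin\{0,i_1,i_2\}$, let $Q_i^+$ consist of these three rows and all pivot rows of $f_S$ above $i$. Put $Q_i=Q_i^+\setminus\{0\}$. Row $i$ of $f_S$ is a pivot iff it is not spanned by the rows in $Q_i^+$.

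**Step 2: Separation.** Fix such a row $i$. Let $T=T_i$ be the subset of $S$ of size $|Q_i^+|$ that maximizes the absolute determinant of $(x_lf_l)_{l\in T}$ on the rows $Q_i^+$, with ties broken lexicographically. Define linear forms $u_l$ for $l\in T$, and $h$, by

$$f=\sum_{l\in T}u_l(f)\,x_lf_l\ \text{ on }Q_i^+,\qquad h(f)=f(i)-\sum_{l\in T}u_l(f)\,x_lf_l(i).$$

For $l\in T$ and $u_l(f_j)\ne0$, put $\sigma_{lj}=1/u_l(f_j)$. For $l\in S\setminus T$, put $\sigma_{ll}=x_l$. Given $T$, the form $h$ does not depend on $x$, and each $\sigma_{lj}$ is a constant multiple of $x_l$.

Put $\tau=1/(100N)$. Call two numbers *separated* if the smaller absolute value is at most $\tau$ times the larger.

**Condition 1.** *For every such row $i$ and all defined $\sigma_{lj},\sigma_{l'j'}$ with $l\ne l'$: (1) if $j=j'$, these two numbers are separated; (2) $\sigma_{lj}h(f_j)$ and $\sigma_{l'j'}h(f_{j'})$ are separated.*

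**Lemma 4.** *Cond. 1 fails with probability at most $4pN^4\ln(100N)/R$.*

*Proof.* There are at most $p\cdot\frac{N^2}{2}(N+N^2)\le pN^4$ comparisons, indexed by $i$, the pair $\{l,l'\}$, and the columns involved. Fix one, with $l\ne v$, and condition on all entries of $x$ except $x_l$.

As $x_l$ varies, $T_i$ takes at most two values: the best subset containing $l$ and the best subset not containing $l$. For either value, failure of the comparison confines $\ln|x_l|$ to an interval of length $2\ln(1/\tau)$. So it fails with probability at most $4\ln(1/\tau)/R$. □

From now on assume Cond. 1. The rest of the proof is deterministic.

**Step 3: What the algorithm computes.** For $l\in S\setminus T$ and $l'\in T$, Cramer's rule and the maximality of $T$ give $|u_{l'}(x_lf_l)|\le1$. If this number is nonzero, it equals $|\sigma_{ll}/\sigma_{l'l}|$. So Cond. 1(1) gives

$$\|u(x_lf_l)\|_\infty\le\tau\quad(l\in S\setminus T),\qquad \|u(z)-\mathbf 1\|_\infty\le0.01. \tag{5}$$

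Call a column $j$ *classless* if $u(f_j)=0$. Otherwise, its *class* is the $l\in T$ maximizing $|u_l(f_j)|$. In that case put $\psi_j=\sigma_{lj}f_j$ and $h_j=h(\psi_j)$. By Cond. 1(1), $u(\psi_j)$ equals $1$ at $l$ and is at most $\tau$ in absolute value elsewhere. Each $l\in T$ is in its own class and has $h_l=0$. By scale invariance, we may suppose that the algorithm sees $P\psi_j$ for every column with a class.

Call $B$ a *transversal* if it consists of exactly one column of each class. For a transversal, define

$$H_0=\max_{l\in S\setminus T}|x_lh(f_l)|,\qquad H(B)=\max\Big(H_0,\ \max_{t\in B}|h_t|\Big),$$

where $H_0=0$ if $S=T$.

**Lemma 5.** *Every transversal $B$ is a $Q_i$-frame, and its null vector $c$ can be scaled so that the following hold.*

*(1) $|c_t-1|\le0.03$ for all $t\in B$, and $0.95H(B)\le|d|\le1.05H(B)$.*

*(2) If $j$ has a class, its anchor is the member of $B$ in that class. Moreover, $0.9\le\nu_j\le1.1$ and $|\rho_j-h_j|\le1.03\max_{t\in B}|h_t|+0.031|d|$.*

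*(3) If $j$ is classless, then $\nu_j=0$ and $\rho_j=h(f_j)$.*

*Proof.* Index $B$ by classes. The matrix $U=(u(\psi_t))_{t\in B}$ equals $I+\Delta$, where the absolute row and column sums of $\Delta$ are at most $0.01$. So $U$ is invertible. By Eq. (5), $c=U^{-1}u(z)$ satisfies $\|c-\mathbf 1\|_\infty\le0.02/0.99<0.03$.

A vector $Pf$ vanishes on $Q_i$ iff $f$ is a multiple of $z$ on $Q_i^+$. Hence $c$ spans the kernel of $(P\psi_t)_{t\in B}$ on $Q_i$, and $B$ is a frame.

If $f$ vanishes on $Q_i^+$, then $Pf$ vanishes on $Q_i$ and $(Pf)(i)=h(f)$. This proves (3). Applying it to $f=\sum_tc_t\psi_t-z$ gives

$$d=\sum_{t\in B}c_th_t-\sum_{l\in S\setminus T}x_lh(f_l).$$

The numbers $h_t$ and $x_lh(f_l)$ here belong to distinct indices in $S$, so they are pairwise separated by Cond. 1(2). The largest has absolute value $H(B)$, and the absolute values of the others sum to at most $0.01H(B)$. This proves (1).

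For (2), let $j$ have class $l$ and put $\gamma=U^{-1}u(\psi_j)$. Then $\|\gamma-e_l\|_1\le0.02/0.99<0.03$. The ratio $\gamma_t/c_t$ lies in $[0.94,1.062]$ for the member $t$ of class $l$. It has absolute value at most $0.031$ for every other member.

Since $|B|\ge3$, every median $\mu$ of these ratios satisfies $|\mu|\le0.031$. The algorithm uses $g_t=\gamma_t/c_t-\mu$, which gives the claims about the anchor and $\nu_j$. Finally, $\psi_j-\sum_t\gamma_t\psi_t$ vanishes on $Q_i^+$, so

$$\rho_j=h_j-\sum_{t\in B}\gamma_th_t+\mu d.\qquad\square$$

**Step 4: Processing one row.** We show that Alg. 1 preserves the following invariant: *when row $i$ is reached, $Q=Q_i$, $B$ is a transversal, and $S\subset J$.*

*Exchanges.* By Lem. 5(2), an exchange turns $B$ into another transversal $B'$. By Lem. 5(1), when $d\ne0$ the ratio $|d'|/|d|$ in Def. 4 lies between $0.8$ and $1.2$ times $H(B')/H(B)$. So every improving exchange strictly decreases $H$.

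Suppose $H(B)>H_0$, and let $t$ attain $H(B)$ and have class $l$. Then $l\in S\subset J$ and $h_l=0$. By Cond. 1(2), replacing $t$ by $l$ gives $H(B')\le\tau H(B)$, so this exchange is improving.

The quantity $H(B)$ has at most $N$ possible values above $H_0$. Line 2(a) therefore stops after at most $N$ exchanges, with $H(B)=H_0$. By Cond. 1(2),

$$|h_t|\le\tau H_0\qquad(t\in B). \tag{6}$$

*Case $H_0=0$.* The form $h$ vanishes on $f_S$, so row $i$ is not a pivot. We have $d=0$, and by Lem. 5, $\rho_j=0$ iff $h(f_j)=0$. Line 2(b) keeps all of $S$ and $B$. The sets $Q$ and $T$ and the classes do not change, so the invariant is preserved.

*Case $H_0>0$.* Row $i$ is a pivot and $d\ne0$, so line 2(c) adds $i$ to $Q$. Let $l^*$ attain $H_0$, and put $y=x_{l^*}f_{l^*}$ and $T'=T\cup\{l^*\}$. On $Q_i^+\cup\{i\}$, the coordinates of a vector $f$ in the basis $(x_lf_l)_{l\in T'}$ are

$$u'_{l^*}(f)=\frac{h(f)}{h(y)},\qquad u'_l(f)=u_l(f)-u_l(y)\,u'_{l^*}(f)\quad(l\in T). \tag{7}$$

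Here $|h(y)|=H_0$, and $|u_l(y)|\le\tau$ by Eq. (5). Three facts now establish the invariant.

- *$T'$ is the new maximizer.* For $l\in S\setminus T'$, Eqs. (5) and (7) and Cond. 1(2) give $\|u'(x_lf_l)\|_\infty\le2\tau$. Replacing $r\ge1$ members of $T'$ therefore multiplies the absolute determinant by at most $r!(2\tau)^r<1$.

- *The members of $B$ keep their classes.* By Eqs. (6) and (7), $|u'_{l^*}(\psi_t)|\le\tau$, and the other coordinates of $\psi_t$ change by at most $\tau^2$.

- *The added column has class $l^*$.* By Lem. 5 and Eq. (6), $|\rho_j-h_j|\le0.05H_0$ for every column with a class. The column $l^*$ either is classless with infinite score, or has $|h_{l^*}|=H_0/\|u(y)\|_\infty\ge100H_0$ and hence score at least $90H_0$. So the selected column $j$ either is classless with $h(f_j)\ne0$, or has $|h_j|\ge80H_0$. In the first case, Eq. (7) shows that $u'_{l^*}(f_j)$ is the largest coordinate in absolute value. In the second, $\lambda=|u'_{l^*}(\psi_j)|\ge80$, while the other coordinates are at most $1+\tau\lambda<\lambda$ in absolute value.

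**Step 5: The first and last rows.** Take as seed the maximizer $T$ for the rows $\{0,i_1,i_2\}$. For each $i\le i_2$, the matrices $f_T$ and $f_S$ have the same column span on the rows $0,\dots,i$. So $\Phi_T$ has rank exactly one less on the rows $1,\dots,i$, and line 1 finds $Q=\{i_1,i_2\}$. The seed is a transversal, so the invariant holds initially and the run is never abandoned.

At the end, $J$ consists of the columns $j$ for which $f_j$ is annihilated by the forms $h$ of all non-pivot rows. Each such form vanishes on $f_S$ and equals one non-pivot coordinate minus a combination of pivot coordinates. Their common kernel therefore has dimension $\operatorname{rank}f_S$ and equals $\operatorname{span}f_S$. Hence $J=F_v$. Together with Lem. 4, this proves the theorem. □

### B.5 Proof of Theorems 3 and 4

The list has $O(N^3)$ members, so Eq. (4) takes $O(N^7)$ operations. This dominates the cost of stage 3.

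For a flat $F$, we have $\mathrm{Fam}(v)\subset F$ iff $F_v\subset F$. So Lem. 2 and induction on $|F|$ give $\alpha(F)=|\{v:F_v=F\}|$ for all $F\in\mathbb F$.

If $o'\in F_v$, then either $v=o$ or $o'\notin\mathrm{Fam}(v)$. In both cases $F_o\subset F_v$, by Lem. 2. So $F_o$ is the smallest carried flat containing $o'$. We may thus name the created vertices so that each $v$ carries $F_v$, and then

$$\mathrm{Fam}(v)\subset C_v\subset F_v. \tag{8}$$

In particular, the matching $\pi$ exists.

Give $\hat{\mathcal G}$ generic strengths, and let $\hat\Phi$ be its augmented matrix, with the column of each vertex $w$ labeled $\pi(w)$. Under this labeling its families are the sets $C_v$. We compare bases using Lem. 1(3).

By Eq. (8), every basis of $\Phi$ is a basis of $\hat\Phi$. Conversely, let a $p$-set $D$ be dependent in $\Phi$, and put $F=\operatorname{cl}(D)$. By Lem. 2 and Eq. (8), at least $\operatorname{null}(F)>|F\setminus D|$ vertices $v$ have $C_v\subset F$. They cannot all be matched into $\mathbf E\setminus D$, so $D$ is dependent in $\hat\Phi$.

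Thus $\Phi$ and $\hat\Phi$ have the same rank function. Since

$$\mathrm{pr}(Y,Z)=\operatorname{rank}\big(Y\cup(\mathbf O\setminus Z)'\big)-|\mathbf O\setminus Z|,$$

the two graphs have the same values of $\mathrm{pr}$ under $\pi$. By Lem. 1(1), $\hat{\mathcal G}$ is irreducible. The criterion of Dai et al. now proves Thm. 3.

For Thm. 4, faithfulness holds almost surely under Asmp. 2. Combine Thms. 1 to 3, sum the bound of Thm. 2 over $v$, and use $4np\le N^2$. □

### B.6 Proof of Theorem 5

Stage 1 succeeds almost surely, and the added checks take $O(N^4)$ operations.

(1) Suppose the checks pass, and let $C$ be one of the $n$ circuits. It lies in a flat and contains every column of $M$ in that flat. So $\operatorname{cl}(C)\setminus C=Z'$ for some $Z\subset\mathbf O$, and $\operatorname{null}(\operatorname{cl}(C))=|Z|+1$.

By Lem. 2, the vertices whose families lie in $\operatorname{cl}(C)$ are those of $Z$ and exactly one more, say $u$. The kernel vector with support $C$ is a combination of $k_u$ and the $k_o$ with $o\in Z$. It vanishes on $Z'$, so it is a multiple of $k_u$. Hence $C=\mathrm{Fam}(u)$.

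The $n$ distinct circuits are therefore exactly the $n$ true families. Since $o'\in C_o$, we have $C_o=\mathrm{Fam}(o)$. After renaming latent vertices, $C_v=\mathrm{Fam}(v)$ for all $v$.

If $\pi$ were not the true labeling of the columns, then $v\mapsto\pi^{-1}(v)$ would have a nontrivial cycle. Since $v\in C_v$, that cycle would be a directed cycle of $\hat{\mathcal G}$. So $\pi$ is the true labeling and $\hat{\mathcal G}=\mathcal G$.

If stage 1 returns the columns $s_v\phi_v$, the linear relation on $C_v$ reveals $a_{wv}s_v/s_w$ for each child $w$. When $v$ is observed, its coefficient at $v'$ also reveals $s_v$. Only the scales of the latent variables remain free.

(2) If no error is raised, the proof of (1) shows that $\mathcal G$ is a DAG, that every family is a circuit, and that $F_v\cap\mathbf V\subset\mathrm{Fam}(v)$ for every $v$. By Lem. 3, $\mathcal G$ is identifiable.

(3) With the stated probability, $\mathbb F$ contains every $F_v$. By Eq. (8) and Lem. 3, each $C_v=\mathrm{Fam}(v)$ is then a circuit. These circuits are distinct because the $k_v$ are independent. A matching $\pi$ other than the true labeling would give a directed cycle in $\mathcal G$. Hence $\hat{\mathcal G}=\mathcal G$, and the checks pass. □
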